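\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[colorlinks]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\bk}{{\mathbf k}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\floor}[1]{{\lfloor #1 \rfloor}}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
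\newcommand{\gelu}{\mathrm{GELU}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\myendproof}{\hfill$\square$}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{As}[Th]{Assumption}

\title{Simultaneous Approximation of the Score Function\\
and Its Derivatives: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Yakovlev and Puchkin: GELU networks approximate the score of a noisy low-dimensional distribution, together with its derivatives, without the curse of dimensionality.
We replace the distribution by a finite Gaussian mixture, write down an explicit network for its score, and compare function values at complex points.
Cauchy's inequality then controls all derivatives at once.
Every bound of the original theorem is recovered or improved.
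In particular, the network has four hidden layers and does not depend on the order of differentiation.
\end{abstract}

\section{Introduction}

Diffusion models generate data from a learned score function, the gradient of a log density \citep{song21}.
Several tasks also need the derivatives of the score.
They enter the implicit score matching objective \citep{hyvarinen05}, the analysis of ODE-based samplers \citep{li24}, and the definition of density ridges \citep{genovese14}.

Most approximation results concern the score alone \citep{oko23,yp25a}.
Recent examples are \citet{gao26}, who treat finite Gaussian mixtures, and \citet{mu26}, who treat compactly supported distributions of small Minkowski dimension.
First-order derivatives were studied by \citet{shen23}.
Derivatives of an arbitrary fixed order were handled by \citet{yp25c}, for data obtained by adding Gaussian noise to a $\beta$-H\"older image of the $d$-dimensional cube.
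Up to logarithms, their network attains squared error of order $\eps^{2\beta}$ with about $\eps^{-d}$ parameters, and the dependence on the ambient dimension is polynomial.

Their proof, the only one we are aware of, is long.
It replaces the H\"older map by local polynomials and builds a separate network for each local integral.
It then propagates Sobolev norms through a chain of clipping, polynomial, exponential, identity and division networks, which are constructed in a companion paper \citep{yp25b}.
We therefore ask:
\begin{quote}
\emph{Can the same guarantees be obtained by estimating function values only, without tracking derivatives through the network?}
\end{quote}

\head{Contribution.}
We show that they can. The proof rests on three observations.
First, GELU networks are entire functions, and the score is holomorphic near $\R^D$, so it suffices to compare their values on small complex balls.
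Second, moment matching reduces the problem to a ratio of two finite sums of Gaussian kernels.
Third, $1/w$ and $we^{-w}$ are integrals of dilated GELU neurons.
The trapezoidal rule turns these integrals into shallow networks that are accurate on an unbounded sector, so no clipping or partition of unity is needed.
We use no result of \citet{yp25a,yp25b,yp25c}.
Beyond basic calculus and probability, we rely on Cauchy's theorem and inequality, Carath\'eodory's theorem on convex hulls, and Poisson summation.

\head{Paper structure.}
Section \ref{sec:prelim} fixes the definitions.
Section \ref{sec:main} states the theorem and checks that it contains the original one.
Section \ref{sec:proof} gives the proof, with three lemmas established in Appendix \ref{sec:aux}.

\head{Notation.}
For a multi-index $\bk\in\Z_+^D$, we write $|\bk|=k_1+\dots+k_D$ and let $\partial^\bk$ be the corresponding partial derivative.
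The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $0^0=1$.
As in \citet{yp25c}, $\log x=\ln(x\vee e)$, and $\floor\beta$ is the greatest integer strictly below $\beta$.
The letter $C$ and the symbols $\lesssim$, $\cO(\cdot)$ refer to constants that depend only on the parameters $d,\beta,H,\sigma_0$ of Section \ref{sec:main}.

\section{Preliminaries and notations}
\label{sec:prelim}

\noindent\textbf{Norms.}\quad
The Euclidean and $\ell_1$ norms on $\CC^D$ are $\|\cdot\|$ and $\|\cdot\|_1$, and $\cB$ is the closed Euclidean unit ball of $\R^D$.
The product $z^\top w=\sum_l z_lw_l$ involves no conjugation.
For a density $\sfp$, we put $\|f\|^2_{L^2(\sfp)}=\int |f|^2\sfp$.

\head{Smoothness spaces.}
For a smooth $f:\R^D\to\R$, let $|f|_{W^{k,\infty}(\R^D)}=\max_{|\bk|=k}\sup_{\R^D}|\partial^\bk f|$.
A map belongs to the H\"older class $\cH^\beta([0,1]^d,\R^D,H)$ if each coordinate $g_l$ has continuous derivatives of orders $0,\dots,\floor\beta$, bounded by $H$ in absolute value, and
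\[
|\partial^\bk g_l(u)-\partial^\bk g_l(u')|\leq H\max_i|u_i-u_i'|^{\beta-\floor\beta}
\quad\text{whenever } |\bk|=\floor\beta .
\]

\head{Neural networks.}
The activation is $\gelu(x)=x\Phi(x)$, with $\Phi$ the standard normal distribution function.
A network of depth $L$ and architecture $W=(W_0,\dots,W_L)$ is a composition of $L$ real affine maps $\R^{W_{j-1}}\to\R^{W_j}$, with $\gelu$ applied coordinatewise between consecutive maps.
Its width is $\|W\|_\infty=\max_j W_j$.
It lies in $\NN(L,W,S,B)$ if at most $S$ weights and biases are non-zero and none exceeds $B$ in absolute value.
By a \emph{shallow network} we mean a finite sum $w\mapsto\sum_j c_j\,\gelu(\alpha_jw-b_j)$ with real coefficients; its terms are the neurons.
Since $\Phi$ is entire, so is every network.

\section{Main results}
\label{sec:main}

We work in the model of \citet{yp25c}.

\begin{As}
\label{as:model}
The observation is $X_0=g^*(U)+\sigma Z$, where $\sigma>0$, $U$ is uniform on $[0,1]^d$, $Z\sim\cN(0,I_D)$ is independent of $U$, and $g^*\in\cH^\beta([0,1]^d,\R^D,H)$ takes values in $\cB$.
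\end{As}

Let $\sfp^*$ be the density of $X_0$ and let $\mu$ be the law of $g^*(U)$.
Put $\gamma(w)=e^{-w^\top w/2}$ and, for a probability measure $\nu$ on $\cB$, define
\[
\cQ^\nu(z)=\int\gamma\Big(\frac{z-x}{\sigma}\Big)\,\dd\nu(x),\qquad
\cP^\nu(z)=\int x\,\gamma\Big(\frac{z-x}{\sigma}\Big)\,\dd\nu(x),\qquad
f^\nu=\frac{\cP^\nu}{\cQ^\nu}.
\]
Since $\sfp^*$ is proportional to $\cQ^\mu$, the score equals $s^*(y)=\nabla\ln\sfp^*(y)=(f^\mu(y)-y)/\sigma^2$.

\begin{Th}[approximation of the score and all its derivatives]
\label{th:main}
Fix any $\sigma_0>0$, and let Assumption \ref{as:model} hold with $\sigma\leq\sigma_0$.
Take $\eps\in(0,1)$ and put
\[
\Lambda=D+\log(1/\eps)+\log(\sigma^{-2}),\qquad P=\binom{d+\floor\beta}{d}.
\]
There is a network $\bar f\in\NN(L,W,S,B)$ such that, with $\bar s(y)=(\bar f(y)-y)/\sigma^2$, the following holds for all $1\leq l\leq D$, all $k\in\Z_+$, and all $\bk\in\Z_+^D$ with $|\bk|=k$:
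\begin{align*}
(i)&\quad \|\partial^\bk[\bar s_l-s^*_l]\|_{L^2(\sfp^*)}\lesssim (Ck)^{2k}\,\sigma^{-2k-4}\,D\,\eps^\beta,\\
(ii)&\quad |\bar f_l|_{W^{k,\infty}(\R^D)}\leq (Ck\Lambda)^k\,\sigma^{-2k}.
\end{align*}
Its configuration satisfies
\[
L=5,\qquad \log B\lesssim\Lambda,\qquad
\|W\|_\infty\vee S\lesssim\eps^{-d}D^{P+1}\sigma^{-2P}\Lambda^4 .
\]
\end{Th}

Let us compare this with Theorem 3.2 of \citet{yp25c}.
That theorem fixes $m\in\N$, requires $\eps$ to be small in terms of $m$, $D$ and $\sigma$, and covers the orders $k\leq m$.
Write
\[
\ell_1=\log(1/\eps),\qquad \ell_2=\log(mD\sigma^{-2}),\qquad
\ell_3=\log\big(mD\ell_1\log(\sigma^{-2})\big).
\]
Since $\Lambda\leq 3D\ell_1\log(\sigma^{-2})$, the two sets of bounds for $k\leq m$ are as follows.

\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
 & \citet{yp25c} & Theorem \ref{th:main}\\ \hline
$(i)$, squared & $\sigma^{-4k-8}e^{\cO(k\log k)}D^2\eps^{2\beta}\ell_1^2\ell_2^2$ & $\sigma^{-4k-8}e^{\cO(k\log k)}D^2\eps^{2\beta}$\\
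$(ii)$ & $\sigma^{-2k}e^{\cO(k^2\ell_3)}$ & $\sigma^{-2k}e^{\cO(k\ell_3)}$\\
$L$ & $\log(mD\sigma^{-2}\ell_1)$ & $5$\\
$\log B$ & $m^{85}D^8\ell_1^{21}\ell_2^{26}$ & $D+\ell_1+\ell_2$\\
$\|W\|_\infty\vee S$ & $\eps^{-d}D^{16+P}m^{132+17P}\sigma^{-48-4P}(\ell_1\ell_2)^{38+4P}$ & $\eps^{-d}D^{5+P}\sigma^{-2P}(\ell_1\ell_2)^4$
\end{tabular}
\end{center}

\noindent
Each entry on the right implies the one on the left.
In addition, a single network serves every $m$, and no smallness condition on $\eps$ is needed.

The parameter $\sigma_0$ makes explicit a convention that the original statement needs as well.
If $\sigma\to\infty$ with everything else fixed, its hypotheses remain true and its bound on the width tends to zero, although $\|W\|_\infty\geq D$.
Its constants must therefore depend on an upper bound for $\sigma$.
The original proof also absorbs factors depending on $d$, $\beta$ and $H$, as we do.

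\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}

The ingredients of the proof have precedents.
The holomorphic extension of a posterior mean, as in Step 1, is a known device; for its use with Cauchy estimates in diffusion models, see \citet{analytic26}.
Discretizing a Gaussian mixture by moment matching, as in Step 2, is standard in mixture estimation \citep{ghosal01,saha20}.
The closest work to that step is \citet{mu26}.
They showed that local moments and a Taylor expansion of the Gaussian kernel give high-order score approximation without smoothness of the data.
Their ReLU network evaluates the Taylor polynomials and does not approximate derivatives, whereas here the polynomials appear only in the analysis.

Step 3 adapts to GELU the approximation of $1/w$ by exponential sums through the trapezoidal rule \citep{beylkin10,trefethen14}.
It also uses the normal scale mixture form of the Laplace law \citep{andrews74} and the usual finite-difference network for the square \citep{pinkus99,yp25b}.
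Dividing a numerator network by a denominator network follows \citet{oko23} and \citet{yp25c}, and regularizing the denominator is familiar from empirical Bayes theory \citep{jiang09}.
Our contribution is to combine these tools so that a single complex-domain inequality, \eqref{eq:key} below, gives both the accuracy of the network and its behaviour at infinity.

\head{Step 1: passing to complex balls.}
Let $y\in\R^D$, and let $F$ be holomorphic in a neighbourhood of $\{z\in\CC^D:\|z-y\|_1\leq\rho\}$.
Then, for $|\bk|=k$,
\begin{equation}
\label{eq:cauchy}
|\partial^\bk F(y)|\leq (k/\rho)^k\sup_{\|z-y\|_1\leq\rho}|F(z)| .
\end{equation}
This is Cauchy's inequality in the variables with $k_i>0$, taken with radii $\rho k_i/k$ and combined with $k_i!\leq k_i^{k_i}$.

Put $e_z(x)=\exp\{z^\top x/\sigma^2-\|x\|^2/(2\sigma^2)\}$, so that $f^\nu(z)=\int x\,e_z\,\dd\nu\big/\int e_z\,\dd\nu$.
If $\|z-y\|_1\leq\sigma^2/3$, then $|e_z-e_y|\leq(e^{1/3}-1)e_y\leq e_y/2$ on $\cB$.
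Hence, for every probability measure $\nu$ on $\cB$,
\begin{equation}
\label{eq:tube}
|e_z|\leq\frac32\,e_y\ \text{ on }\cB,\qquad
\Big|\int e_z\,\dd\nu\Big|\geq\frac12\int e_y\,\dd\nu,\qquad
|f^\nu_l(z)|\leq3 .
\end{equation}
In particular, $f^\nu$ is holomorphic near such $z$, and $|\partial^\bk f^\mu_l|\leq3(3k/\sigma^2)^k$ on $\R^D$.
If $D\eps^\beta>\sigma^2$, the theorem therefore holds with $\bar f=0$.
From now on we assume $D\eps^\beta\leq\sigma^2$.

\head{Step 2: reduction to a finite mixture.}
Let $r=\floor\beta$, and set $N=\ceil{1/\eps}$ if $\beta\leq1$ and $N=\ceil{D/(\sigma^2\eps)}$ if $\beta>1$.
Cut $[0,1]^d$ into $N^d$ equal closed cubes, and let $\cK_j$ be the image of the $j$-th cube under $g^*$.
Then $\mu=N^{-d}\sum_j\mu_j$, where $\mu_j$ is a probability measure on the compact set $\cK_j\subseteq\cB$, and
\[
\operatorname{diam}\cK_j\leq\delta:=dH\sqrt D\,N^{-(\beta\wedge1)} .
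\]

\begin{Lem}
\label{lem:mixture}
There are probability measures $\nu_j$ on $\cK_j$, each supported on at most $(D+1)^{r+1}+1$ points, such that $\nu=N^{-d}\sum_j\nu_j$ satisfies
\[
|f^\nu_l(z)-f^\mu_l(z)|\leq200\,\big(\delta\|z\|/\sigma^2\big)^{r+1}
\]
for all $1\leq l\leq D$, $y\in\R^D$ and $z\in\CC^D$ with $\|z-y\|_1\leq\sigma^2/3$.
\end{Lem}

The lemma is proved in Appendix \ref{sec:mixture}.
Fix this $\nu$, and denote its atoms by $x_1,\dots,x_n$ and their masses by $\lambda_1,\dots,\lambda_n$.
Thus $n\lesssim N^dD^{r+1}$.
If $\beta\leq1$, then $r=0$, $P=1$, and $\delta\sqrt D/\sigma^2\leq dH\,D\eps^\beta/\sigma^2\leq dH$.
If $\beta>1$, then $r+1\geq\beta$, $d+r\leq P$, and $\delta\sqrt D/\sigma^2\leq dH\eps$.
In both cases,
\begin{equation}
\label{eq:n}
\big(\delta\sqrt D/\sigma^2\big)^{r+1}\lesssim D\eps^\beta/\sigma^2,\qquad
\delta\lesssim\sigma,\qquad
n\lesssim\eps^{-d}D^{P+1}\sigma^{-2P}.
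\end{equation}
Apply \eqref{eq:cauchy} with radius $\sigma^2/3$ and use $\E(\|X_0\|+\sigma^2)^{2r+2}\lesssim D^{r+1}$.
This gives
\begin{equation}
\label{eq:err1}
\|\partial^\bk[f^\nu_l-f^\mu_l]\|_{L^2(\sfp^*)}\lesssim(3k/\sigma^2)^k\,D\eps^\beta/\sigma^2 .
\end{equation}

\head{Step 3: three shallow networks.}
The rest of the construction is governed by one parameter $T$. Set
\begin{equation}
\label{eq:T}
T=4D+2d\ln N+16\beta\ln(1/\eps),\qquad \kappa=e^{-T},\qquad a=\sqrt D\,\kappa^{-4}.
\end{equation}
Note that $4D\leq T\lesssim\Lambda$ and $\kappa\leq1/20$.
The first network has two neurons:
\begin{equation}
\label{eq:sq}
\varphi_{sq}(w)=\sqrt{\frac\pi8}\,a^2\Big[\gelu\Big(\frac wa\Big)+\gelu\Big(-\frac wa\Big)\Big]
=\frac w2\int_0^w e^{-t^2/(2a^2)}\,\dd t .
\end{equation}
Since $|e^\zeta-1|\leq2|\zeta|$ for $|\zeta|\leq1$, it satisfies
\begin{equation}
\label{eq:sq_err}
|\varphi_{sq}(w)-w^2/2|\leq|w|^4/a^2,\qquad w\in\CC,\ |w|\leq a .
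\end{equation}
The other two networks operate on the sector $\Sigma=\{w\in\CC\setminus\{0\}:|\arg w|\leq1/4\}$.
This sector contains every disc $\{|w-R|\leq R/5\}$ with $R>0$.

\begin{Lem}
\label{lem:shallow}
There are shallow networks $\varphi_{inv}$ and $\varphi_{exp}$, with $\cO(T^2)$ neurons and coefficients at most $e^{\cO(T)}$ in absolute value, such that
\begin{align*}
(i)&\quad|\varphi_{inv}(w)-1/w|\leq\kappa^2\quad\text{if } w\in\Sigma \text{ and } |w|\geq2\kappa,\\
(ii)&\quad|\varphi_{exp}(w)-e^{-w}|\leq\kappa^2\quad\text{if } 1+w\in\Sigma .
\end{align*}
\end{Lem}

\noindent
The proof is in Appendix \ref{sec:shallow}.

\head{Step 4: approximation of the Gaussian kernel.}
Define
\[
\tilde\gamma(w)=\varphi_{exp}\Big(\sum_{l=1}^D\varphi_{sq}(w_l)\Big),\qquad w\in\CC^D.
\]
Far from the origin the inner sum is a poor approximation of $w^\top w/2$.
It is still large there, however, so $\tilde\gamma$ is accurate near the whole of $\R^D$.

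\begin{Lem}
\label{lem:kernel}
If $v\in\R^D$, $w\in\CC^D$ and $\|w-v\|_1\leq1/(320T)$, then
\[
|\tilde\gamma(w)-\gamma(w)|\leq\kappa
\qquad\text{and}\qquad
|\gamma(w)-\gamma(v)|\leq\gamma(v)/5+\kappa .
\]
\end{Lem}

\noindent
We verify this in Appendix \ref{sec:kernel}.

\head{Step 5: assembling the network.}
Let
\begin{gather*}
\tilde\cP_l(z)=\sum_{i=1}^n\lambda_i\,x_{i,l}\,\tilde\gamma\Big(\frac{z-x_i}\sigma\Big),\qquad
\tilde\cQ(z)=10\kappa+\sum_{i=1}^n\lambda_i\,\tilde\gamma\Big(\frac{z-x_i}\sigma\Big),\\
\bar f_l=\frac12\,\varphi_{sq}\big(\tilde\cP_l+\varphi_{inv}(\tilde\cQ)\big)
-\frac12\,\varphi_{sq}\big(\tilde\cP_l-\varphi_{inv}(\tilde\cQ)\big).
\end{gather*}
This is a network with four hidden layers, so $L=5$.
The first layer computes the squares inside $\tilde\gamma$, using $2nD$ neurons with one input each.
The second applies $\varphi_{exp}$, using $\cO(nT^2)$ neurons with $2D$ inputs each.
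The third has $\cO(T^2)+2D$ neurons; it applies $\varphi_{inv}$ and carries each $\tilde\cP_l$ forward by the identity $x=\gelu(x)-\gelu(-x)$.
The fourth has $4D$ neurons.
As $D\leq T$, we get $\|W\|_\infty\vee S\lesssim nT^4$.
Each weight or bias is a product of boundedly many factors of size at most $e^{\cO(T)}\vee\sigma^{-1}$, so $\log B\lesssim\Lambda$.
By \eqref{eq:n}, the configuration is as claimed.

To estimate the error, fix $y\in\R^D$ and $z\in\CC^D$ with
\[
\|z-y\|_1\leq\rho:=\frac{\sigma\wedge\sigma^2}{320\,T},
\qquad\text{and put}\quad R=\cQ^\nu(y)+10\kappa\in[10\kappa,3/2].
\]
Averaging Lemma \ref{lem:kernel} over the atoms gives
\begin{equation}
\label{eq:PQ}
|\tilde\cP_l(z)-\cP^\nu_l(z)|\leq\kappa,\qquad
|\tilde\cQ(z)-\cQ^\nu(z)-10\kappa|\leq\kappa,
\end{equation}
as well as $|\tilde\cP_l(z)|\leq2$ and $|\tilde\cQ(z)-R|\leq\cQ^\nu(y)/5+2\kappa=R/5$.
Thus $\tilde\cQ(z)\in\Sigma$ and $|\tilde\cQ(z)|\geq4R/5\geq8\kappa$.
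Lemma \ref{lem:shallow}$(i)$ applies, and it shows that both arguments of $\varphi_{sq}$ in $\bar f_l(z)$ have modulus at most $1/\kappa$.
Together with \eqref{eq:sq_err}, it yields
\begin{equation}
\label{eq:div}
\big|\bar f_l(z)-\tilde\cP_l(z)/\tilde\cQ(z)\big|\leq2\kappa^2+\kappa^{-4}a^{-2}\leq\kappa .
\end{equation}
Since $\cP^\nu_l=f^\nu_l\cQ^\nu$, the bounds \eqref{eq:tube} and \eqref{eq:PQ} give $|\tilde\cP_l(z)-f^\nu_l(z)\tilde\cQ(z)|\leq\kappa+3\cdot11\kappa$.
Dividing by $|\tilde\cQ(z)|\geq 4R/5$ and adding \eqref{eq:div}, we obtain
\begin{equation}
\label{eq:key}
|\bar f_l(z)-f^\nu_l(z)|\leq\frac{44\,\kappa}{\cQ^\nu(y)+10\kappa}
\qquad\text{for all } y\in\R^D,\ \|z-y\|_1\leq\rho .
\end{equation}

\head{Step 6: deriving the final bounds.}
By \eqref{eq:tube} and \eqref{eq:key}, $|\bar f_l|\leq8$ on each of these balls.
Since $1/\rho\lesssim T/\sigma^2$, inequality \eqref{eq:cauchy} proves claim $(ii)$ for $k\geq1$.
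For $k=0$, use \eqref{eq:PQ} and \eqref{eq:div} at $z=y$, where $|\cP_l^\nu(y)|\leq\cQ^\nu(y)\leq1$:
\[
|\bar f_l(y)|\leq\frac{\cQ^\nu(y)+\kappa}{\cQ^\nu(y)+9\kappa}+\kappa
\leq\frac{1+\kappa}{1+9\kappa}+\kappa\leq1 .
\]

For claim $(i)$, note that $\nu$ puts mass at least $N^{-d}$ within distance $\delta$ of $g^*(U)$.
Hence
\[
\cQ^\nu(X_0)\geq N^{-d}\exp\{-\|Z\|^2-\delta^2/\sigma^2\}.
\]
Using $\delta\lesssim\sigma$, the identity $\E e^{\|Z\|^2/4}=2^{D/2}$, and \eqref{eq:T}, we find
\[
\E\Big(\frac{\kappa}{\cQ^\nu(X_0)+10\kappa}\Big)^2
\leq\E\Big(\frac{\kappa}{\cQ^\nu(X_0)}\Big)^{1/4}
\lesssim e^{-T/4}N^{d/4}2^{D/2}\leq e^{-T/8}\eps^{2\beta}.
\]
Now \eqref{eq:cauchy}, \eqref{eq:key} and the inequality $T^ke^{-T/16}\leq(16k)^k$ give
\[
\|\partial^\bk[\bar f_l-f^\nu_l]\|_{L^2(\sfp^*)}
\lesssim(CkT/\sigma^2)^k\,e^{-T/16}\,\eps^\beta
\leq(16Ck^2/\sigma^2)^k\,\eps^\beta .
\]
Adding \eqref{eq:err1} and recalling that $\bar s-s^*=(\bar f-f^\mu)/\sigma^2$ proves claim $(i)$.
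\myendproof

\appendix

\section{Proofs of the auxiliary results}
\label{sec:aux}

\subsection{Proof of Lemma \ref{lem:mixture}}
\label{sec:mixture}

Let $\Psi(x)$ be the vector of all monomials in $x$ of degree at most $r+1$, each multiplied by $e^{-\|x\|^2/(2\sigma^2)}$.
It has at most $(D+1)^{r+1}$ entries.
The mean $\int\Psi\,\dd\mu_j$ lies in the convex hull of the compact set $\Psi(\cK_j)$.
By Carath\'eodory's theorem, it is a convex combination of at most $(D+1)^{r+1}+1$ points of that set.
This defines a probability measure $\nu_j$ on $\cK_j$ with $\int\Psi\,\dd\nu_j=\int\Psi\,\dd\mu_j$.

Put $\tau=\delta\|z\|/\sigma^2$.
If $\tau>1$, the claim follows from \eqref{eq:tube}, so let $\tau\leq1$.
Pick $\xi_j\in\cK_j$, and for $x\in\cK_j$ write $\theta=z^\top(x-\xi_j)/\sigma^2$.
Then $|\theta|\leq\tau$, and therefore
\[
\Big|e_z(x)-e_z(x)\,e^{-\theta}\sum_{i=0}^r\frac{\theta^i}{i!}\Big|
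\leq e^2\tau^{r+1}|e_z(x)|\leq12\,\tau^{r+1}e_y(x).
\]
The subtracted term is $e^{-\|x\|^2/(2\sigma^2)}$ times a polynomial in $x$ of degree at most $r$.
Its product with an affine function thus has the same integral under $\mu_j$ and $\nu_j$.
Averaging over $j$, we see that every complex affine function $\psi$ with $|\psi|\leq4$ on $\cB$ satisfies
\begin{equation}
\label{eq:affine}
\Big|\int\psi\,e_z\,\dd\mu-\int\psi\,e_z\,\dd\nu\Big|
\leq48\,\tau^{r+1}\Big(\int e_y\,\dd\mu+\int e_y\,\dd\nu\Big).
\end{equation}
Both \eqref{eq:affine} and the claim are symmetric in $\mu$ and $\nu$, so we may assume $\int e_y\,\dd\nu\leq\int e_y\,\dd\mu$.
Let $\psi(x)$ be the $l$-th coordinate of $x-f^\nu(z)$, which is admissible by \eqref{eq:tube}.
Then $\int\psi\,e_z\,\dd\nu=0$ and $\int\psi\,e_z\,\dd\mu=(f^\mu_l(z)-f^\nu_l(z))\int e_z\,\dd\mu$.
The lower bound in \eqref{eq:tube} now gives $|f^\mu_l(z)-f^\nu_l(z)|\leq192\,\tau^{r+1}$.
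\myendproof

\subsection{Proof of Lemma \ref{lem:shallow}}
\label{sec:shallow}

\noindent\textbf{Step 1: integral representations.}\quad
If $w\neq0$ and $|\arg w|\leq1/2$, then $\Re w\geq|w|/2$ and $\Re (w^2)\geq|w|^2/2$. Hence
\begin{equation}
\label{eq:decay}
|\gelu(-w)|=\bigg|\frac{w\,e^{-w^2/2}}{\sqrt{2\pi}}\int_0^\infty e^{-uw-u^2/2}\,\dd u\bigg|\leq e^{-|w|^2/4}.
\end{equation}
We have
\[
\int_0^\infty u\,\Phi(-u)\,\dd u=\frac14,\qquad
\int_0^\infty\Phi(-w/u)\,u\,e^{-u^2/2}\,\dd u=\frac{e^{-w}}2\quad(w>0).
\]
The first identity follows by integration by parts.
For the second, the mixture of the laws $\cN(0,u^2)$ with weight $ue^{-u^2/2}\,\dd u$ has characteristic function $\int_0^\infty ue^{-(1+\xi^2)u^2/2}\,\dd u=1/(1+\xi^2)$.
It is therefore the Laplace law, whose distribution function at $-w$ is $e^{-w}/2$.
Substituting $u=we^t$ and $u=e^t$, respectively, we obtain for $w>0$
\begin{equation}
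\label{eq:repr}
\frac1w=-4\int_\R e^t\,\gelu(-we^t)\,\dd t,\qquad
we^{-w}=-2\int_\R e^{3t-e^{2t}/2}\,\gelu(-we^{-t})\,\dd t .
\end{equation}
By \eqref{eq:decay}, both integrals converge locally uniformly on the open sector $|\arg w|<1/2$.
So \eqref{eq:repr} extends to $\Sigma$ by analytic continuation.

\head{Step 2: the trapezoidal rule.}
Let $F$ be entire, with $|F(t)|\leq Me^{-|\Re t|}$ for $|\Im t|\leq1/4$. Then, for every $J\in\N$,
\begin{equation}
\label{eq:trap}
\bigg|\int_\R F(t)\,\dd t-\frac1J\sum_{|j|\leq J^2}F(j/J)\bigg|\leq6Me^{-J}.
\end{equation}
Indeed, moving the contour to $\Im t=\pm1/4$ shows that $\widehat F(\xi)=\int_\R F(t)e^{-\mathrm{i}\xi t}\,\dd t$ obeys $|\widehat F(\xi)|\leq2Me^{-|\xi|/4}$.
Poisson summation gives $J^{-1}\sum_{j\in\Z}F(j/J)=\sum_{j\in\Z}\widehat F(2\pi Jj)$.
On the right, the terms with $j\neq0$ contribute at most $4M/(e^{\pi J/2}-1)\leq4Me^{-J}$.
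On the left, the terms with $|j|>J^2$ contribute at most $2Me^{-J}$.

\head{Step 3: the networks.}
Let $w\in\Sigma$, $|\Im t|\leq1/4$ and $x=e^{\Re t}$, so that $e^{-|\Re t|}=x\wedge x^{-1}$.
By \eqref{eq:decay}, the moduli of the two integrands in \eqref{eq:repr} are at most
\[
x\,e^{-|w|^2x^2/4}\leq\kappa^{-2}(x\wedge x^{-1})\quad\text{if }|w|\geq2\kappa,
\qquad\text{and}\qquad
x^3e^{-x^2/4}\leq9\,(x\wedge x^{-1}).
\]
Apply \eqref{eq:trap} with $J=\ceil{6T}$.
As functions of $w$, the resulting sums are shallow networks with $2J^2+1$ neurons and coefficients at most $e^{\cO(T)}$.
The first one is $\varphi_{inv}$, and its error is at most $24\kappa^4\leq\kappa^2$.
The second one, call it $h$, is within $108\kappa^6$ of $we^{-w}$ on $\Sigma$.
Set
\[
\varphi_{exp}(w)=e^2h(w+2)-e\,h(w+1).
\]
If $1+w\in\Sigma$, then also $2+w\in\Sigma$.
Thus $\varphi_{exp}(w)$ differs from $(w+2)e^{-w}-(w+1)e^{-w}=e^{-w}$ by at most $108(e^2+e)\kappa^6\leq\kappa^2$.
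\myendproof

\subsection{Proof of Lemma \ref{lem:kernel}}
\label{sec:kernel}

Since $a\geq1$, the integral in \eqref{eq:sq} shows that, for real $t$ and for $|\Im\zeta|\leq1$,
\begin{equation}
\label{eq:sq_prop}
0\leq\varphi_{sq}(t)\leq t^2/2,\qquad
|t|\leq1+4\varphi_{sq}(t),\qquad
|\varphi_{sq}'(\zeta)|\leq2|\zeta| .
\end{equation}
Here the second bound uses $\int_0^1e^{-u^2/2}\,\dd u\geq1/2$, and the third uses $|e^{-\zeta^2/(2a^2)}|\leq2$ on the strip.
Consequently, $|\varphi_{sq}'(\zeta)|\leq8(1+\varphi_{sq}(t))$ whenever $|\zeta-t|\leq1$.
All these inequalities also hold with $\zeta\mapsto\zeta^2/2$ in place of $\varphi_{sq}$.

Put $q(w)=\sum_l\varphi_{sq}(w_l)$ and $q_0(w)=w^\top w/2$, so that $\tilde\gamma=\varphi_{exp}\circ q$ and $\gamma=e^{-q_0}$.
Summing over the coordinates, we get
\begin{equation}
\label{eq:osc}
|p(w)-p(v)|\leq8\|w-v\|_1\,(1+p(v))\leq\frac{1+p(v)}{40\,T},\qquad p\in\{q,q_0\}.
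\end{equation}
In particular, $1+q(w)\in\Sigma$, and Lemma \ref{lem:shallow} gives $|\tilde\gamma(w)-e^{-q(w)}|\leq\kappa^2$.
It remains to show that
\begin{equation}
\label{eq:goal}
|e^{-q(w)}-\gamma(w)|\leq\kappa/2,\qquad|\gamma(w)-\gamma(v)|\leq\gamma(v)/5+\kappa .
\end{equation}

Suppose first that $q(v)\geq2T$.
Then $q_0(v)\geq2T$ as well, and \eqref{eq:osc} shows that $q(w)$ and $q_0(w)$ have real parts at least $2T-1$.
So $e^{-q(w)}$, $\gamma(w)$ and $\gamma(v)$ all have modulus at most $e\kappa^2\leq\kappa/4$, which gives \eqref{eq:goal}.

Suppose now that $q(v)<2T$.
By \eqref{eq:sq_prop}, all coordinates of $v$ and $w$ have modulus at most $8T+2\leq9T\leq\kappa^{-3/2}$.
Then \eqref{eq:sq_err} yields $|q-q_0|\leq D\kappa^{-6}/a^2=\kappa^2$ at both points.
Hence $q_0(v)\leq2T+1$, and \eqref{eq:osc} gives $|q_0(w)-q_0(v)|\leq1/10$.
It follows that $|\gamma(w)-\gamma(v)|\leq\gamma(v)/5$ and $|e^{-q(w)}-\gamma(w)|\leq2\kappa^2|\gamma(w)|\leq\kappa/2$.
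\myendproof

\end{document}
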